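\documentclass[a4paper,11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage{amsfonts,amsmath,amssymb}
\usepackage{algorithm}

\newcommand{\realr}{\mathbb{R}}
\newcommand{\expect}{\mathbb{E}}
\newcommand{\grad}{\nabla}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\KL}{KL}

\newtheorem{predefinition}{Definition}
\newenvironment{definition}{\begin{predefinition}\upshape}{\end{predefinition}}
\newtheorem{pretheorem}{Theorem}
\newenvironment{theorem}{\begin{pretheorem}\upshape}{\end{pretheorem}}
\newtheorem{prelemma}{Lemma}
\newenvironment{lemma}{\begin{prelemma}\upshape}{\end{prelemma}}

\newcommand{\proof}{\noindent Proof: }
\newcommand{\qed}{\hfill$\Box$\medskip}

\begin{document}
\title{On starting rules for time-parallel primal-dual iterations and the number of rounds needed for log-concave sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}
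\maketitle

\begin{abstract}
An inner loop starting rule is proposed for the proximal gradient iteration with arbitrary additive forcing, applied to a convex function $f+g\circ A$ with $L$-smooth $f$. Gaussian forcing gives the Langevin algorithm. Each time step takes one dual iteration per sweep through the trajectory, and resumes from its own dual variable of the previous sweep. All time steps can then be processed in parallel. For step lengths up to $1/L$, the whole exact trajectory over a time $T$ is recovered to accuracy $\epsilon$ in a number of sweeps that does not depend on the number of time steps. It is of order $\sqrt{1+LT}$ times a logarithm, plus $T\|A\|D/\epsilon$, where $D$ bounds the initial dual error.

As a consequence, a density $e^{-f}$ on $\realr^d$, with $f$ smooth and strongly convex, of condition number $\kappa$ and with known minimizer, can be sampled to total variation accuracy $\epsilon$ in $O(\sqrt\kappa\log(\kappa d/\epsilon))$ rounds of polynomially many gradient evaluations. For large $d$ and $5\leq\kappa\leq\sqrt d$ we prove a matching lower bound $\Omega(\sqrt\kappa\log d)$, valid for all randomized algorithms with at most $\exp(d^{1/9})$ evaluations. The gain is in the number of successive rounds, not in total work.
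\end{abstract}

\section{Introduction}

Many algorithms for optimization and for sampling repeat one elementary step a large number of times. For a cost function $f(u)+g(Au)$, with $f$ convex and smooth, $g$ convex and $A$ linear, a basic example is
\begin{equation}\label{eq:exact}
\bar u_{n}=\prox_{\alpha g\circ A}\big(\bar u_{n-1}-\alpha\grad f(\bar u_{n-1})+\xi_n\big),\qquad n=1,\ldots,N.
\end{equation}
For $\xi_n=0$ this is the proximal gradient algorithm, or a time discretization of the gradient flow on an interval of length $T=N\alpha$. For independent Gaussian vectors $\xi_n\sim\mathcal N(0,2\alpha I)$ it is the proximal Langevin algorithm \cite{Salim2020}, which draws approximate samples from
\begin{equation}\label{eq:target}
\pi(du)\propto e^{-f(u)-g(Au)}\,du.
\end{equation}
If also $g=0$, it is the unadjusted Langevin algorithm.

Usually only the proximal operator of $g$ is known, and that of $g\circ A$ is approximated by an inner loop on a dual variable. The resulting errors are traditionally controlled by a stopping rule; see \cite{Schmidt2011} for optimization, \cite{Bartels2014} for flows and \cite{Ehrhardt2024} for sampling. Chen and Loris \cite{ChenLoris} showed that a starting rule can replace it. If $\xi_n=0$ and each inner loop resumes where the preceding one ended, then any fixed number of inner iterations leads to a minimizer.

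Their proof relies on the fact that all inner loops can be compared with one and the same dual solution. Under forcing this is no longer so. The dual solution changes at every step, and the inner errors do not die out (see the example in Section~\ref{sec:algorithm}, and \cite{Burger2024} for the bias of a related primal-dual sampler). Moreover, with or without forcing, the $N$ inner loops must wait for one another.

In this paper we change the origin of the warm start. We sweep repeatedly through the whole trajectory, and time step $n$ resumes from the dual variable that \emph{the same time step} had in the previous sweep. Each dual variable has a fixed target again, whatever the forcing, and one inner iteration per sweep suffices. All gradients and proximal operators of a sweep can be evaluated simultaneously. Most importantly, the sweeps can be accelerated (Theorem~\ref{th:main}). For example, $N$ steps of gradient descent on a smooth convex function are reproduced by a number of sweeps of order $\sqrt N$ times a logarithm.

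The main application is to parallel sampling, where one counts rounds of polynomially many simultaneous gradient evaluations. Let $g=0$ and let $f$ be strongly convex with condition number $\kappa$. The parallel samplers of \cite{Shen2019,Anari2024,Yu2024,Zhou2025} apply Picard iteration on short time intervals. Their bounds on the number of rounds are linear in $\kappa$, up to logarithmic factors, and in \cite{Zhou2025} the dependence on the dimension is reduced to essentially one logarithm. (The results of \cite{Anari2024,Zhou2025} only need a log-Sobolev inequality, whereas we use convexity.) An accelerated sequential sampler was recently given in \cite{Chen2026}, for an initial law that is close to $\pi$ in R\'enyi divergence. Theorem~\ref{th:smooth} shows that
\begin{displaymath}
O\big(\sqrt\kappa\,\log(\kappa d/\epsilon)\big)
\end{displaymath}
rounds give accuracy $\epsilon$ in total variation, when nothing but the minimizer of $f$ and the two curvature bounds is known in advance. To our knowledge no earlier bound is both sublinear in $\kappa$ and polylogarithmic in $d$. Theorem~\ref{th:nonsmooth} is a counterpart for Lipschitz continuous $g$, in Wasserstein distance.

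We also show that this number of rounds is optimal up to a constant factor, for large $d$, $5\leq\kappa\leq\sqrt d$, and fixed or polynomially small $\epsilon$ (Theorem~\ref{th:lower}). A lower bound of the form $\sqrt\kappa\log d$ on the number of \emph{evaluations} is known for Gaussians \cite{Chewi2023}. It does not apply to rounds, as one round of $d$ gradients determines a centered Gaussian. The lower bounds on rounds in \cite{ZhouWang2025} concern very high accuracies.

\section{Time-Parallel Primal-Dual Proximal Gradient Algorithm}\label{sec:algorithm}

Throughout, $f:\realr^d\to\realr$ has an $L$-Lipschitz gradient and is $\mu$-strongly convex, with $0\leq\mu<L$. The function $g:\realr^{d'}\to\realr\cup\{+\infty\}$ is convex, proper and lower semi-continuous, $g^\ast$ is its Fenchel dual, and the range of $A:\realr^d\to\realr^{d'}$ meets the relative interior of the domain of $g$. A third, proximable term $h(u)$, as in \cite{ChenLoris}, can be included by appending an identity block to $A$. We fix $0<\alpha\leq1/L$ and $N\geq1$, and set
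\begin{equation}\label{eq:constants}
T=N\alpha,\qquad c=1-\alpha\mu,\qquad\gamma=\max\Big(\mu,\frac1{4T}\Big),\qquad M=L+\gamma .
\end{equation}

\begin{definition}
We write $\prox_g(a)=\arg\min_u\frac12\|u-a\|^2+g(u)$. The convex function $\varphi$ and its Bregman distance $B$ are
\begin{displaymath}
\varphi=f-\frac\mu2\|\cdot\|^2,\qquad B(x,y)=\varphi(x)-\varphi(y)-\langle\grad\varphi(y),x-y\rangle .
\end{displaymath}
\end{definition}

\begin{lemma}\label{lem:bregman}
For all $x,y\in\realr^d$,
\begin{displaymath}
\frac{\|\grad\varphi(x)-\grad\varphi(y)\|^2}{2(L-\mu)}\leq B(x,y)\leq\frac{L-\mu}2\|x-y\|^2 .
\end{displaymath}
\end{lemma}
\proof See \cite[Theorem 2.1.5]{Nesterov2004}.\qed

Our assumption on $A$ gives $\partial(g\circ A)(u)=A^T\partial g(Au)$. The trajectory (\ref{eq:exact}) therefore has dual variables $\bar v_n$ such that
\begin{equation}\label{eq:system}
\bar u_n=c\,\bar u_{n-1}+\xi_n-\alpha\grad\varphi(\bar u_{n-1})-\alpha A^T\bar v_n,\qquad A\bar u_n\in\partial g^\ast(\bar v_n).
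\end{equation}

Let us first see what forcing does to the starting rule of \cite{ChenLoris}. With one inner iteration and $0<\beta<1/\|A\|^2$, that rule gives
\begin{displaymath}
\left\{\begin{array}{l}
z_n=u_{n-1}-\alpha\grad f(u_{n-1})+\xi_n\\[1mm]
v_n=\prox_{\beta\alpha^{-1}g^\ast}\big(v_{n-1}+\beta\alpha^{-1}A(z_n-\alpha A^Tv_{n-1})\big)\\[1mm]
u_n=z_n-\alpha A^Tv_n .
\end{array}\right.
\end{displaymath}
Take $f=0$, let $g$ be the indicator function of $\{0\}$, and consider a singular direction of $A$ with singular value $\sigma>0$. In this direction $\bar u_n=0$ for $n\geq1$, while $u_n=q(2u_{n-1}-u_{n-2}+\xi_n-\xi_{n-1})$ with $q=1-\beta\sigma^2$. Without forcing, $u_n\to0$. With Langevin forcing the variance of $u_n$ tends to $4\alpha q^2/((1-q)(1+3q))$, which is about $\alpha/(\beta\sigma^2)$ for small $\sigma$.

We therefore treat (\ref{eq:system}) as one system for the whole trajectory. Once the gradients and the dual variables are frozen, the time steps are coupled only by a linear recursion with scalar coefficients, and this can be solved exactly. The result is Algorithm~\ref{alg:main}. Subscripts denote time steps and superscripts denote sweeps.

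\begin{algorithm}
\caption{Time-parallel primal-dual algorithm}\label{alg:main}
Choose $S_0>0$ and $u_n^0,v_n^0$ for $n=1,\ldots,N$. Set $u_0^k=\bar u_0$ for all $k$, and set $u_n^{-1}=u_n^0$, $x_n^0=u_{n-1}^0$ and $s_0=0$.
\begin{displaymath}
\begin{array}{l}
\text{for }k:0,1,\ldots\\[1mm]
\left\{\begin{array}{l}
s_{k+1}=S_k\sqrt{\gamma/(M+\|A\|^2S_k)},\quad S_{k+1}=S_k+s_{k+1},\quad\tau_k=\alpha\gamma S_k/s_{k+1}\\[2mm]
\tilde u_n=u_n^k+(s_k/s_{k+1})(u_n^k-u_n^{k-1})\qquad(n=0,\ldots,N)\\[2mm]
\text{for }n:1\ldots N\text{ in parallel}\\[1mm]
\left\{\begin{array}{l}
x_n^{k+1}=(S_kx_n^k+s_{k+1}\tilde u_{n-1})/S_{k+1}\\[2mm]
v_n^{k+1}=\prox_{s_{k+1}g^\ast}(v_n^k+s_{k+1}A\tilde u_n)\\[2mm]
r_n=\xi_n-\alpha\grad\varphi(x_n^{k+1})-\alpha A^Tv_n^{k+1}
\end{array}\right.\\[9mm]
u_n^{k+1}=(c\,u_{n-1}^{k+1}+r_n+\tau_ku_n^k)/(1+\tau_k)\qquad(n=1,\ldots,N)
\end{array}\right.
\end{array}
\end{displaymath}
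The output after $k\geq1$ sweeps is $\hat u_n^k=\sum_{j=1}^ks_ju_n^j/(S_k-S_0)$.
\end{algorithm}

The forcing is the same in all sweeps. A sweep uses one batch of $N$ independent evaluations of each of $\grad f$, $A$, the proximal operator of $g^\ast$ (equivalently, of $g$) and $A^T$. The last line uses none of them, and it can be computed in $O(\log N)$ parallel vector operations by recursive doubling \cite{Kogge1973}.

Iterating on whole trajectories is known as waveform relaxation \cite{Lelarasmee1982}. For linear equations it has been accelerated by Chebyshev and convolution techniques \cite{Lubich1992,Reichelt1995}. The extrapolation and the growing dual steps in Algorithm~\ref{alg:main} follow the accelerated method of Chambolle and Pock \cite{Chambolle2011}, which was extended to strongly monotone operators in \cite{Bot2015}. Reading the averaging step for $x_n$ as a dual proximal step is an idea of Lan and Zhou \cite{Lan2018}. That a gradient term can be accelerated inside a monotone problem was shown in \cite{ChenLan2017}. Our contribution is to apply these devices to the forced trajectory (\ref{eq:system}), with the time difference as the strongly monotone operator.

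\section{Convergence Results}\label{sec:results}

We need one lemma on the coupling between the time steps and one on the weights. Fix $m\in\{1,\ldots,N\}$ and let $\omega_n=(1+1/N)^{-n}$, so that $1/3<\omega_n\leq1$ for $0\leq n\leq N$. For a sequence $e=(e_n)$ we write
\begin{displaymath}
\|e\|_\omega^2=\alpha\sum_{n=1}^m\omega_n\|e_n\|^2 .
\end{displaymath}

\begin{lemma}\label{lem:time}
If $e_0=0$, the quantity
\begin{displaymath}
Q(e)=\sum_{n=1}^m\omega_n\Big(\langle e_n-c\,e_{n-1},e_n\rangle-\frac c2\|e_n-e_{n-1}\|^2\Big)
\end{displaymath}
satisfies $Q(e)\geq\frac\gamma2\|e\|_\omega^2+\frac1{12}\|e_m\|^2$.
\end{lemma}
\proof The expression in brackets equals $\alpha\mu\|e_n\|^2+\frac c2(\|e_n\|^2-\|e_{n-1}\|^2)$. Since $\omega_n-\omega_{n+1}=\omega_n/(N+1)$, summation by parts gives
\begin{displaymath}
Q(e)=\Big(\alpha\mu+\frac c{2(N+1)}\Big)\sum_{n=1}^{m-1}\omega_n\|e_n\|^2+\Big(\alpha\mu+\frac c2\Big)\omega_m\|e_m\|^2 .
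\end{displaymath}
As $c\geq0$ and $\alpha\mu+c=1$, both coefficients are at least $\max(\alpha\mu,1/(4N))=\alpha\gamma$, and the second is at least $1/2$. Thus $Q(e)\geq\gamma\|e\|_\omega^2$ and $Q(e)\geq\|e_m\|^2/6$. The claim is the average of these two bounds.\qed

\begin{lemma}\label{lem:weights}
Let $\Sigma>0$. One has $S_k-S_0\geq\Sigma$ as soon as
\begin{displaymath}
k\geq2\sqrt{M/\gamma}\,\log(1+\Sigma/S_0)+3\|A\|\sqrt{\Sigma/\gamma}.
\end{displaymath}
\end{lemma}
\proof Consider the increasing function $\Phi(S)=2\sqrt{M/\gamma}\,\log S+3\|A\|\sqrt{S/\gamma}$. The ratio $t=s_{k+1}/S_k$ lies in $(0,1]$, so $\log(1+t)\geq t/2$ and $\sqrt{1+t}-1\geq t/3$. Hence
\begin{displaymath}
\Phi(S_{k+1})-\Phi(S_k)\geq t\,\frac{\sqrt M+\|A\|\sqrt{S_k}}{\sqrt\gamma}\geq1 .
\end{displaymath}
The stated bound on $k$ is at least $\Phi(S_0+\Sigma)-\Phi(S_0)$.\qed

The first theorem bounds the error at every time step in terms of the initial mean square errors
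\begin{displaymath}
R_0^2=\frac1N\sum_{n=1}^N\|u_n^0-\bar u_n\|^2,\qquad D_0^2=\frac1N\sum_{n=1}^N\|v_n^0-\bar v_n\|^2 .
\end{displaymath}

\begin{theorem}\label{th:main}
Under the assumptions of Section~\ref{sec:algorithm}, for every forcing, every $S_0>0$ and every $k\geq1$, Algorithm~\ref{alg:main} satisfies
\begin{equation}\label{eq:main}
\max_{1\leq n\leq N}\|\hat u_n^k-\bar u_n\|^2\leq\frac{6T\,(MS_0R_0^2+D_0^2)}{S_k-S_0}.
\end{equation}
In particular, its output converges to the exact trajectory (\ref{eq:exact}). If $R\geq R_0$ and $D\geq D_0$ are positive and $S_0=D^2/(MR^2)$, then the left hand side of (\ref{eq:main}) is at most $\epsilon^2$ for
\begin{equation}\label{eq:sweeps}
k\geq2\sqrt{\frac M\gamma}\,\log\Big(1+\frac{12MTR^2}{\epsilon^2}\Big)+11\sqrt{\frac T\gamma}\,\frac{\|A\|D}\epsilon .
\end{equation}
For random data the last statement holds in expectation, provided $R^2\geq\expect R_0^2$ and $D^2\geq\expect D_0^2$.
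\end{theorem}
\proof Introduce the errors and increments
\begin{displaymath}
\begin{array}{ll}
e_n^k=u_n^k-\bar u_n,&\qquad\Delta_n^k=u_n^k-u_n^{k-1},\\[2mm]
q_n^k=\grad\varphi(x_n^k)-\grad\varphi(\bar u_{n-1}),&\qquad w_n^k=v_n^k-\bar v_n,
\end{array}
\end{displaymath}
and note that $e_0^k=\Delta_0^k=0$. We consider one sweep. We write $s$ for $s_{k+1}$, a superscript $+$ for $k+1$, and $\tilde e_n=\tilde u_n-\bar u_n$.

We start with $x_n$. The definition of $B$ gives the identities
\begin{align*}
B(x_n^k,\bar u_{n-1})&=B(x_n^k,x_n^+)+B(x_n^+,\bar u_{n-1})+\langle q_n^+,x_n^k-x_n^+\rangle,\\
\langle q_n^+,x_n^+-\bar u_{n-1}\rangle&=B(x_n^+,\bar u_{n-1})+B(\bar u_{n-1},x_n^+).
\end{align*}
Multiply them by $S_k$ and $s$ respectively, use $S_k(x_n^+-x_n^k)=s(\tilde u_{n-1}-x_n^+)$, and apply Lemma~\ref{lem:bregman} to $B(x_n^k,x_n^+)$. This yields
\begin{equation}\label{eq:stepx}
\begin{split}
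S_{k+1}B(x_n^+,\bar u_{n-1})-S_kB(x_n^k,\bar u_{n-1})\leq{}&s\langle q_n^+,\tilde e_{n-1}\rangle-sB(\bar u_{n-1},x_n^+)\\
&-\frac{S_k}{2L}\|q_n^+-q_n^k\|^2 .
\end{split}
\end{equation}

The definition of $v_n^+$ means that $A\tilde u_n+(v_n^k-v_n^+)/s\in\partial g^\ast(v_n^+)$. By (\ref{eq:system}) and the monotonicity of $\partial g^\ast$,
\begin{equation}\label{eq:stepv}
\frac12\|w_n^+\|^2-\frac12\|w_n^k\|^2\leq s\langle w_n^+,A\tilde e_n\rangle-\frac12\|w_n^+-w_n^k\|^2 .
\end{equation}

Subtracting (\ref{eq:system}) from the definition of $u_n^+$ gives
\begin{displaymath}
\gamma S_k(e_n^+-e_n^k)=-\frac s\alpha(e_n^+-c\,e_{n-1}^+)-s\,q_n^+-sA^Tw_n^+ .
\end{displaymath}
We take the inner product with $e_n^+$. The gradient belongs to the previous time step, so we want to pair $q_n^+$ with $e_{n-1}^+$. Young's inequality, Lemma~\ref{lem:bregman} and $\alpha(L-\mu)\leq c$ show that
\begin{displaymath}
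-\langle q_n^+,e_n^+-e_{n-1}^+\rangle\leq B(\bar u_{n-1},x_n^+)+\frac c{2\alpha}\|e_n^+-e_{n-1}^+\|^2 .
\end{displaymath}
It follows that
\begin{equation}\label{eq:stepu}
\begin{split}
\frac{\gamma S_k}2\big(\|e_n^+\|^2&-\|e_n^k\|^2+\|\Delta_n^+\|^2\big)\\
\leq{}&-\frac s\alpha\Big(\langle e_n^+-c\,e_{n-1}^+,e_n^+\rangle-\frac c2\|e_n^+-e_{n-1}^+\|^2\Big)\\
&+sB(\bar u_{n-1},x_n^+)-s\langle q_n^+,e_{n-1}^+\rangle-s\langle w_n^+,Ae_n^+\rangle .
\end{split}
\end{equation}

Now fix $m$, put $z^k=(q^k,w^k)$, and define
\begin{align*}
E_k&=\frac{\gamma S_k}2\|e^k\|_\omega^2+\alpha S_k\sum_{n=1}^m\omega_nB(x_n^k,\bar u_{n-1})+\frac12\|w^k\|_\omega^2,\\
C\big((q,w),e\big)&=\alpha\sum_{n=1}^m\omega_n\big(\langle q_n,e_{n-1}\rangle+\langle w_n,Ae_n\rangle\big).
\end{align*}
Add (\ref{eq:stepx}), (\ref{eq:stepv}) and (\ref{eq:stepu}), multiply by $\alpha\omega_n$ and sum over $n\leq m$. The terms $B(\bar u_{n-1},x_n^+)$ cancel, and the second line of (\ref{eq:stepu}) sums to $-sQ(e^+)$. By Lemma~\ref{lem:time} and $S_{k+1}=S_k+s$,
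\begin{equation}\label{eq:sum}
\begin{split}
E_{k+1}+\frac{\gamma S_k}2\|\Delta^+\|_\omega^2+\frac s{12}\|e_m^+\|^2\leq{}&E_k+sC(z^+,\tilde e-e^+)\\
&-\frac{S_k}{2L}\|q^+-q^k\|_\omega^2-\frac12\|w^+-w^k\|_\omega^2 .
\end{split}
\end{equation}
As $s(\tilde e-e^+)=s_k\Delta^k-s\Delta^+$, the coupling term equals
\begin{equation}\label{eq:coupling}
sC(z^+,\tilde e-e^+)=-sC(z^+,\Delta^+)+s_kC(z^k,\Delta^k)+s_kC(z^+-z^k,\Delta^k).
\end{equation}
The weights $\omega_n$ decrease and $\Delta_0^k=0$. Therefore, for all $(q,w)$,
\begin{displaymath}
|C((q,w),\Delta^k)|\leq\big(\|q\|_\omega+\|A\|\,\|w\|_\omega\big)\|\Delta^k\|_\omega .
\end{displaymath}
For $k\geq1$ the choice of $s_k$ ensures that
\begin{displaymath}
s_k^2\big(L/S_k+\|A\|^2\big)\leq s_k^2\big(M/S_{k-1}+\|A\|^2\big)=\gamma S_{k-1}.
\end{displaymath}
Young's inequality then gives
\begin{equation}\label{eq:young}
s_k|C((q,w),\Delta^k)|\leq\frac{S_k}{2L}\|q\|_\omega^2+\frac12\|w\|_\omega^2+\frac{\gamma S_{k-1}}2\|\Delta^k\|_\omega^2 .
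\end{equation}
With $S_{-1}=0$ this also holds for $k=0$. Set
\begin{displaymath}
H_k=E_k+s_kC(z^k,\Delta^k)+\frac{\gamma S_{k-1}}2\|\Delta^k\|_\omega^2 .
\end{displaymath}
Inequality (\ref{eq:young}) for $z^k$ and Lemma~\ref{lem:bregman} show that $H_k\geq0$. Inequality (\ref{eq:young}) for $z^+-z^k$, together with (\ref{eq:sum}) and (\ref{eq:coupling}), shows that
\begin{displaymath}
H_{k+1}+\frac{s_{k+1}}{12}\|e_m^{k+1}\|^2\leq H_k .
\end{displaymath}
Finally, $x_n^0=u_{n-1}^0$ and Lemma~\ref{lem:bregman} give $H_0=E_0\leq\frac T2(MS_0R_0^2+D_0^2)$. Hence
\begin{displaymath}
\sum_{j=1}^ks_j\|e_m^j\|^2\leq6T(MS_0R_0^2+D_0^2).
\end{displaymath}
As $m$ was arbitrary, (\ref{eq:main}) follows by convexity of the squared norm. Lemma~\ref{lem:weights} gives $S_k\to\infty$, and with $\Sigma=12TD^2/\epsilon^2$ it gives (\ref{eq:sweeps}). The weights do not depend on the forcing or on the starting points, so one may take expectations in (\ref{eq:main}).\qed

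One always has $M/\gamma\leq1+4LT$, $MT\leq2LT+1$ and $\sqrt{T/\gamma}\leq2T$. The number of sweeps in (\ref{eq:sweeps}) is thus at most of order
\begin{displaymath}
\sqrt{1+LT}\,\log\Big(2+\frac{(1+LT)R^2}{\epsilon^2}\Big)+\frac{T\|A\|D}\epsilon ,
\end{displaymath}
however many time steps there are. The second term has the order of the usual bound for computing a \emph{single} proximal operator of $Tg\circ A$ by an accelerated method \cite{Chambolle2011}. If $\mu>0$ and $\kappa=L/\mu$, then $M/\gamma\leq\kappa+1$ for every $T$.

We can therefore afford a very small step length in the Langevin algorithm. The next lemma collects the two known estimates that we use. Here $\KL$ is the Kullback--Leibler divergence and $W_2$ the quadratic Wasserstein distance.

\begin{lemma}\label{lem:langevin}
Let $\mu>0$, let $\bar u_0$ and $\xi_n\sim\mathcal N(0,2\alpha I)$, $n\geq1$, be independent, and let $\rho_n$ be the law of $\bar u_n$.
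\begin{enumerate}
\item If $g=0$ and $\alpha\leq\mu/(4L^2)$, then
\begin{displaymath}
\KL(\rho_n\|\pi)\leq e^{-\alpha\mu n}\KL(\rho_0\|\pi)+8\alpha dL^2/\mu .
\end{displaymath}
\item If $g\circ A$ is $G$-Lipschitz and $\alpha\leq1/L$, then
\begin{displaymath}
W_2^2(\rho_n,\pi)\leq e^{-\alpha\mu n}W_2^2(\rho_0,\pi)+\alpha(2Ld+G^2)/\mu .
\end{displaymath}
\end{enumerate}
\end{lemma}
\proof Point 1 is the main convergence theorem of \cite{Vempala2019}, since $\pi$ satisfies a log-Sobolev inequality with constant $\mu$. Point 2 follows by iterating the one-step estimate
\begin{displaymath}
W_2^2(\rho_{n+1},\pi)\leq(1-\alpha\mu)W_2^2(\rho_n,\pi)+\alpha^2\big(2Ld+\expect_\pi\|\grad(g\circ A)\|^2\big)
\end{displaymath}
of \cite{Salim2020}.\qed

We will also use the following identity, obtained by integration by parts. If $F:\realr^p\to\realr$ is strongly convex and $X$ has density proportional to $e^{-F}$, then
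\begin{equation}\label{eq:parts}
\expect\langle\grad F(X),X-z\rangle=p\qquad\text{for all }z\in\realr^p .
\end{equation}

\begin{theorem}\label{th:smooth}
Let $g=0$, $\mu>0$, $\kappa=L/\mu$ and $0<\epsilon\leq1/2$, and let the minimizer of $f$ be known. Set
\begin{displaymath}
N=\Big\lceil\frac{32\kappa^2d}{\epsilon^2}\log\frac{2\kappa d}{\epsilon^2}\Big\rceil,\qquad
k=\Big\lceil2\sqrt{\kappa+1}\,\log\Big(1+\frac{12N\kappa d}{\epsilon^2}\Big)\Big\rceil .
\end{displaymath}
A point whose law is within total variation distance $\epsilon$ of $\pi$ can be computed in $k+1=O(\sqrt\kappa\log(\kappa d/\epsilon))$ rounds, each consisting of at most $N$ simultaneous evaluations of $\grad f$.
\end{theorem}
\proof Translate the minimizer to $0$ and set $\alpha=\epsilon^2\mu/(32dL^2)$. Draw $\bar u_0\sim\mathcal N(0,I/L)$ and $\xi_1,\ldots,\xi_{N+1}\sim\mathcal N(0,2\alpha I)$ independently. Run $k$ sweeps of Algorithm~\ref{alg:main} with $A=0$, $S_0=1$, and $u_n^0=0$, $v_n^0=0$ for $n\geq1$. Return
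\begin{displaymath}
X=\hat u_N^k-\alpha\grad f(\hat u_N^k)+\xi_{N+1}.
\end{displaymath}

From $\frac\mu2\|u\|^2\leq f(u)-f(0)\leq\frac L2\|u\|^2$ we get $d\rho_0/d\pi\leq\kappa^{d/2}$, so that $\KL(\rho_0\|\pi)\leq\kappa d/2$. Lemma~\ref{lem:langevin} gives $\KL(\rho_{N+1}\|\pi)\leq\epsilon^2/2$. By Pinsker's inequality, $\rho_{N+1}$ is within $\epsilon/2$ of $\pi$.

The map $I-\alpha\grad f$ fixes $0$ and is $c$-Lipschitz. Therefore
\begin{displaymath}
\expect\|\bar u_n\|^2\leq c\,\expect\|\bar u_{n-1}\|^2+2\alpha d,
\end{displaymath}
and by induction $\expect\|\bar u_n\|^2\leq2d/\mu$. Thus $\expect R_0^2\leq2d/\mu$, while $D_0=0$. As $T\geq1/\mu$, we have $\gamma=\mu$ and $M\leq2L$. Lemma~\ref{lem:weights} gives $S_k-1\geq12N\kappa d/\epsilon^2$, and (\ref{eq:main}) yields
\begin{displaymath}
\expect\|\hat u_N^k-\bar u_N\|^2\leq\frac{24T\kappa d}{S_k-1}\leq2\alpha\epsilon^2 .
\end{displaymath}
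Given $\bar u_0,\xi_1,\ldots,\xi_N$, the points $X$ and $\bar u_{N+1}$ are Gaussian with covariance $2\alpha I$, and their means differ by at most $\|\hat u_N^k-\bar u_N\|$. By Pinsker's inequality these conditional laws are within $\|\hat u_N^k-\bar u_N\|/\sqrt{8\alpha}$ of each other. Taking expectations shows that the law of $X$ is within $\epsilon/2$ of $\rho_{N+1}$.\qed

\begin{theorem}\label{th:nonsmooth}
Let $\mu>0$, $\kappa=L/\mu$ and $\grad f(0)=0$, and let $g$ be $D$-Lipschitz with $D>0$. Set $G=\|A\|D$ and $P^2=2d/\mu+G^2/\mu^2$. Let $0<\epsilon\leq P$ and $\ell=\log(8P^2/\epsilon^2)$. With suitable parameters, Algorithm~\ref{alg:main} produces a point whose law is within $W_2$-distance $\epsilon$ of (\ref{eq:target}) after
\begin{displaymath}
k=O\Big(\sqrt\kappa\,(\ell+\log\kappa)+\frac{G\sqrt\ell}{\mu\epsilon}\Big)
\end{displaymath}
sweeps through $N=O\big(\ell\kappa+\ell(Ld+G^2)/(\mu\epsilon)^2\big)$ time steps.
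\end{theorem}
\proof For $F=f+g\circ A$ one has, almost everywhere,
\begin{displaymath}
\langle\grad F(u),u\rangle\geq\mu\|u\|^2-G\|u\|\geq\frac\mu2\|u\|^2-\frac{G^2}{2\mu}.
\end{displaymath}
By (\ref{eq:parts}), the second moment of $\pi$ is at most $P^2$. Use Langevin forcing, start with $\bar u_0=0$, $u_n^0=0$, $v_n^0=0$, and take
\begin{displaymath}
\alpha=\min\Big(\frac1L,\frac{\mu\epsilon^2}{8(2Ld+G^2)}\Big),\qquad N=\Big\lceil\frac\ell{\alpha\mu}\Big\rceil .
\end{displaymath}
Lemma~\ref{lem:langevin} gives $W_2(\rho_N,\pi)\leq\epsilon/2$, and $W_2(\rho_n,\pi)\leq2P$ for all $n$. Hence $\expect R_0^2\leq9P^2$. Also $D_0\leq D$, because $\bar v_n$ is a subgradient of $g$. Finally $\ell\leq\mu T\leq\ell+1$, so that $\gamma=\mu$. Theorem~\ref{th:main} with $R=3P$ and accuracy $\epsilon/2$ now gives $\expect\|\hat u_N^k-\bar u_N\|^2\leq\epsilon^2/4$ for a $k$ of the stated order.\qed

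For comparison, Lemma~\ref{lem:langevin} asks for at least $(Ld+G^2)/(\mu\epsilon)^2$ successive steps, even with exact proximal operators. Sequential non-smooth samplers with a better dependence on $\epsilon$ than this, at the price of other factors or of a good initial law, are studied in \cite{Xin2026,Terminal2026}.

\section{Optimality Results}\label{sec:lower}

We now show that no parallel sampler improves on Theorem~\ref{th:smooth} by more than a constant factor in high dimension.

\begin{definition}
A $k$-round algorithm first draws a random seed. In each of $k$ rounds it submits a finite list of points, chosen as a function of the seed and of the earlier answers, and receives the values of $f$ and $\grad f$ at these points. It then returns a point. Each submitted point counts as one query.
\end{definition}

The construction uses a chain of randomly oriented links, of which each round uncovers only one. This device comes from lower bounds in optimization \cite{Nemirovski1994,Woodworth2016,Diakonikolas2020}, as does the separation of even and odd links \cite{Woodworth2016}. There the chain hides the minimizer. Here the minimizer is known, and the chain is pulled instead by the norm of a high-dimensional auxiliary variable. That norm vanishes at the minimizer but is of order $\sqrt d$ at a typical sample.

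Let $5\leq\kappa\leq\sqrt d$. Below, ``large $d$'' means larger than an absolute constant. Set
\begin{displaymath}
\lambda=\frac{\sqrt{\kappa-1}}2,\qquad m=\Big\lfloor\frac{\lambda\log d}{64}\Big\rfloor,\qquad\delta=d^{1/16},\qquad\varrho=10\sqrt d,\qquad\theta=\frac\delta{2\varrho}.
\end{displaymath}
Then $1\leq\sqrt{\kappa/5}\leq\lambda\leq d^{1/4}$, and for large $d$
\begin{equation}\label{eq:m}
\frac{\sqrt\kappa\log d}{300}\leq m\leq d^{1/4}\log d .
\end{equation}
Write points of $\realr^d$ as $z=(x,y)\in\realr^{d_1}\times\realr^{d_2}$, with $d_1=\lfloor d/2\rfloor$. Given orthonormal vectors $b_1,\ldots,b_m\in\realr^{d_1}$, put $a_i=\langle b_i,x\rangle$ and
\begin{displaymath}
C_0=\{z:\|y\|\leq\sqrt m\,a_1\},\qquad C_i=\{z:a_i-a_{i+1}\leq\delta\}\quad(1\leq i<m).
\end{displaymath}
For $\sigma\in\{0,1\}$, let $K_\sigma$ be the intersection of the ball $\|z\|\leq\varrho$ with all $C_i$ whose index has parity $\sigma$. Define
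\begin{equation}\label{eq:hard}
f(z)=\frac12\|z\|^2+\lambda^2\dist^2(z,K_0)+\lambda^2\dist^2(z,K_1).
\end{equation}
The sets $K_\sigma$ are closed and convex and contain $0$. So $f$ is $1$-strongly convex with minimizer $0$, and its gradient is Lipschitz with constant $1+4\lambda^2=\kappa$.

The first lemma says that a sample is correlated with the last vector of the chain.

\begin{lemma}\label{lem:mass}
For large $d$ and any $b_1,\ldots,b_m$, the probability measure $\pi\propto e^{-f}$ satisfies $\pi(a_m>\theta\|z\|)\geq0.9$.
\end{lemma}
\proof Let $f_0$ be defined as in (\ref{eq:hard}) but without the ball, and let $\pi_0\propto e^{-f_0}$. Clearly $f_0\leq f$. Projection onto a convex set containing $0$ does not increase the norm, so $f_0=f$ on the ball. Hence $\pi\geq\pi_0$ on subsets of the ball. It suffices to show that $\pi_0(\|z\|\leq\varrho,\ a_m>\delta)\geq0.9$.

By (\ref{eq:parts}), for a $1$-strongly convex potential on $\realr^p$, the mean square distance of a sample to the minimizer is at most $p$. In particular $\pi_0(\|z\|>\varrho)\leq0.01$.

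Sets $C_i$ of equal parity involve disjoint groups of coordinates. Under $\pi_0$ the pair $(a,y)\in\realr^m\times\realr^{d_2}$ therefore has density proportional to $\exp(-\frac12\|y\|^2-U_y(a))$, where
\begin{displaymath}
U_y(a)=\frac12\|a\|^2+\lambda^2\dist^2\big((a_1,y),C_0\big)+\frac{\lambda^2}2\sum_{i=1}^{m-1}(a_i-a_{i+1}-\delta)_+^2 .
\end{displaymath}
Here $C_0$ is regarded as a convex cone in $\realr\times\realr^{d_2}$. Put $Z(y)=\int e^{-U_y(a)}da$ and $t=\|y\|/\sqrt m$.

We first show that $\|y\|$ is large. We have $\dist((a_1,y),C_0)\geq(-a_1)_+$, with equality for $y=0$. Thus $Z(y)\leq Z(0)$. Since $(t,y)\in C_0$, we also have $\dist((a_1+t,y),C_0)\leq\dist((a_1,0),C_0)$. With $\mathbf 1=(1,\ldots,1)$ this gives
\begin{displaymath}
U_y(a+t\mathbf 1)\leq U_0(a)+\|a\|\,\|y\|+\frac12\|y\|^2\leq U_0(a)+\frac12\|a\|^2+\|y\|^2 .
\end{displaymath}
The function $U_0$ is $1$-strongly convex with minimizer $0$. Jensen's inequality and the moment bound above yield $Z(y)\geq Z(0)e^{-m/2-\|y\|^2}$. A ball of radius $r$ in $\realr^{d_2}$ has volume at most $(2\pi er^2/d_2)^{d_2/2}$. Dividing by $\int e^{-3\|y\|^2/2}dy$, we obtain, for large $d$,
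\begin{equation}\label{eq:smallball}
\pi_0\big(\|y\|^2\leq d_2/100\big)\leq e^{m/2}(3e/100)^{d_2/2}\leq0.01 .
\end{equation}

Now fix $y$ with $\|y\|^2>d_2/100$. Let $a^\ast$ minimize $U_y$, and let $(p_1,p_y)$ be the projection of $(a_1^\ast,y)$ onto $C_0$. Set $a_0^\ast=t$ and
\begin{displaymath}
J_0=2\lambda^2(p_1-a_1^\ast),\qquad J_i=\lambda^2(a_i^\ast-a_{i+1}^\ast-\delta)_+\quad(1\leq i<m),\qquad J_m=0 .
\end{displaymath}
The vector $(p_1-a_1^\ast,p_y-y)$ lies in the dual cone of $C_0$, which means that $p_1-a_1^\ast\geq\sqrt m\,\|p_y-y\|$. Hence $J_0\geq0$ and
\begin{displaymath}
t\leq p_1+\|p_y-y\|/\sqrt m\leq a_1^\ast+J_0/\lambda^2 .
\end{displaymath}
Together with the equations $\grad U_y(a^\ast)=0$, this shows that for $0\leq i<m$
\begin{displaymath}
J_i=J_{i+1}+a_{i+1}^\ast,\qquad a_i^\ast\leq a_{i+1}^\ast+\delta+J_i/\lambda^2 .
\end{displaymath}
As $\lambda\geq1$, the numbers $Y_i=(a_i^\ast)_++J_i/\lambda+\delta\lambda/2$ satisfy
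\begin{displaymath}
Y_i\leq(a_{i+1}^\ast)_++\Big(\frac1\lambda+\frac1{\lambda^2}\Big)\big(J_{i+1}+(a_{i+1}^\ast)_+\big)+\delta+\frac{\delta\lambda}2\leq\Big(1+\frac2\lambda\Big)Y_{i+1}.
\end{displaymath}
Using (\ref{eq:m}) we conclude that
\begin{displaymath}
\frac{d^{3/8}}{\sqrt{200\log d}}\leq t\leq Y_0\leq e^{2m/\lambda}Y_m\leq d^{1/32}\big((a_m^\ast)_++d^{5/16}\big).
\end{displaymath}
For large $d$ this forces $a_m^\ast\geq d^{5/16}>\delta+10\sqrt m$. Given $y$, the mean of $\|a-a^\ast\|^2$ is at most $m$. So $a_m\leq\delta$ has conditional probability at most $0.01$. The three exceptional events together have probability at most $0.03$.\qed

The second lemma says that a query does not see links with which it is uncorrelated, however large its norm. For $1\leq r\leq m$, let $K_\sigma^r$ and $f^r$ be defined as $K_\sigma$ and $f$, using only the ball and the sets $C_i$ with $i<r$. They depend only on $b_1,\ldots,b_r$. Let $\Pi_i$ be the projection of $\realr^{d_1}$ onto the orthogonal complement of $b_1,\ldots,b_i$, with $\Pi_0=I$.

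\begin{lemma}\label{lem:chain}
Suppose that $z=(x,y)$ satisfies
\begin{equation}\label{eq:good}
|\langle b_j,x\rangle|\leq\theta\|\Pi_ix\|\qquad\text{for all }r-1\leq i<j\leq m .
\end{equation}
Then $f(z)=f^r(z)$ and $\grad f(z)=\grad f^r(z)$.
\end{lemma}
\proof Fix $\sigma$ and let $z'=(x',y')$ be the projection of $z$ onto $K_\sigma^r$. It suffices to show that $z'\in K_\sigma$. Then $z'$ is also the projection onto $K_\sigma$, and the projection determines the value and the gradient of the squared distance.

Choose $i\in\{r-1,r\}$ such that $i+1$ has parity $\sigma$. The sets $C_l$ used in $K_\sigma^r$ have $l\leq i-1$ and involve only $y,a_1,\ldots,a_i$. The omitted ones have $l\geq i+1$ and involve only the $a_j$ with $j>i$. Membership of $z'$ in $K_\sigma^r$ thus depends on $\Pi_ix'$ only through an upper bound on its norm. Consequently $\Pi_ix'$ is a non-negative multiple of $\Pi_ix$. By (\ref{eq:good}), for $j>i$,
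\begin{displaymath}
|\langle b_j,x'\rangle|\leq\theta\|\Pi_ix'\|\leq\theta\varrho=\delta/2 .
\end{displaymath}
So $z'$ lies in all the omitted sets.\qed

\begin{theorem}\label{th:lower}
There is an absolute constant $d_0$ such that the following holds for $d\geq d_0$ and $5\leq\kappa\leq\sqrt d$. Consider a $k$-round algorithm with at most $\exp(d^{1/9})$ queries in total and with
\begin{displaymath}
k<\frac{\sqrt\kappa\,\log d}{300}.
\end{displaymath}
Then there is a $1$-strongly convex $f:\realr^d\to\realr$, with $\kappa$-Lipschitz gradient and minimizer $0$, for which the law of the output is at total variation distance at least $0.8$ from $\pi\propto e^{-f}$.
\end{theorem}
\proof By (\ref{eq:m}), $k+1\leq m$. Choose the orthonormal vectors $b_1,\ldots,b_m$ uniformly at random, independently of the seed. Consider a modified run of the algorithm, in which round $r$ is answered with $f^r$ instead of $f$. (If the algorithm is undefined on these answers or tries to exceed its budget, we stop it and return $0$.) We regard the output as a query of round $k+1$.

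In the modified run, a query $(x,y)$ of round $r$ depends only on the seed and on $b_1,\ldots,b_{r-1}$. Let $r-1\leq i<j\leq m$. Given the seed and $b_1,\ldots,b_i$, the vector $b_j$ is uniform on the unit sphere of the range of $\Pi_i$, whose dimension $p$ is at least $d/3$. By the usual bound for spherical caps \cite[Lemma 2.2]{Ball1997}, the inequality in (\ref{eq:good}) fails with probability at most
\begin{displaymath}
2e^{-p\theta^2/2}\leq2\exp(-d^{1/8}/2400).
\end{displaymath}
There are at most $m^2(\exp(d^{1/9})+1)$ such inequalities. For large $d$, all queries of the modified run therefore satisfy (\ref{eq:good}) with probability at least $0.9$.

On this event, Lemma~\ref{lem:chain} and induction on $r$ show that the true run coincides with the modified one. Its output then satisfies $a_m\leq\theta\|z\|$, by (\ref{eq:good}) with $i=m-1$ and $j=m$. Hence there is a fixed choice of $b_1,\ldots,b_m$ for which the output lies in $\{a_m>\theta\|z\|\}$ with probability at most $0.1$. By Lemma~\ref{lem:mass}, this set has $\pi$-measure at least $0.9$.\qed

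Fix $C>0$ and let $d^{-C}\leq\epsilon\leq1/2$. For $5\leq\kappa\leq\sqrt d$, the sampler of Theorem~\ref{th:smooth} uses $O(\sqrt\kappa\log d)$ rounds and a number of queries polynomial in $d$. In this range, and for large $d$, the optimal number of rounds with polynomially many queries is therefore $\Theta(\sqrt\kappa\log d)$.

\section{Conclusions}

A warm start can be passed from one sweep to the next, instead of from one time step to the next. With this starting rule, one inner iteration per sweep recovers the entire proximal gradient trajectory of a convex problem, under arbitrary forcing and at an accelerated rate. For smooth strongly log-concave densities with known mode, this gives parallel sampling the square root dependence on the condition number that is familiar from optimization. For large $d$ and $5\leq\kappa\leq\sqrt d$, neither this square root nor the logarithm of the dimension can be improved with polynomially many queries.

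The method stores the whole trajectory, and $k$ sweeps cost $kN$ evaluations. We have not tried to make $N$ small, and we report no numerical experiments. The results do not give an accelerated bound on the \emph{total} number of gradient evaluations needed for sampling.

Several questions remain. We have not proved a lower bound for the non-smooth terms in Theorems~\ref{th:main} and~\ref{th:nonsmooth}, nor for condition numbers beyond $\sqrt d$. Our proof uses convexity throughout, and we do not know whether a log-Sobolev inequality would be enough for acceleration.

\begin{thebibliography}{99}

\bibitem{Salim2020}
A.~Salim and P.~Richt\'arik. Primal dual interpretation of the proximal stochastic gradient Langevin algorithm. In {\em Advances in Neural Information Processing Systems}, 2020.

\bibitem{Schmidt2011}
M.~Schmidt, N.~Le Roux, and F.~Bach. Convergence rates of inexact proximal-gradient methods for convex optimization. In {\em Advances in Neural Information Processing Systems}, 2011.

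\bibitem{Bartels2014}
S.~Bartels, R.~H. Nochetto, and A.~J. Salgado. Discrete total variation flows without regularization. {\em SIAM J. Numer. Anal.}, 52, 2014.

\bibitem{Ehrhardt2024}
M.~J. Ehrhardt, L.~Kuger, and C.-B. Sch\"onlieb. Proximal Langevin sampling with inexact proximal mapping. {\em SIAM J. Imaging Sci.}, 17, 2024.

\bibitem{ChenLoris}
J.~Chen and I.~Loris. On starting and stopping criteria for nested primal-dual iterations. arXiv:1806.07677, 2018.

\bibitem{Burger2024}
M.~Burger, M.~J. Ehrhardt, L.~Kuger, and L.~Weigand. Analysis of primal-dual Langevin algorithms. Preprint, 2024.

\bibitem{Shen2019}
R.~Shen and Y.~T. Lee. The randomized midpoint method for log-concave sampling. In {\em Advances in Neural Information Processing Systems}, 2019.

\bibitem{Anari2024}
N.~Anari, S.~Chewi, and T.-D. Vuong. Fast parallel sampling under isoperimetry. In {\em Conference on Learning Theory}, 2024.

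\bibitem{Yu2024}
L.~Yu and A.~Dalalyan. Parallelized midpoint randomization for Langevin Monte Carlo. Preprint, 2024.

\bibitem{Zhou2025}
H.~Zhou and M.~Sugiyama. Parallel simulation for log-concave sampling and score-based diffusion models. In {\em International Conference on Machine Learning}, 2025.

\bibitem{Chen2026}
F.~Chen, S.~Chewi, J.~Lu, and M.~S. Zhang. Accelerated high-accuracy sampling from a warm start via the proximal bouncy particle sampler. arXiv:2609.06905, 2026.

\bibitem{Chewi2023}
S.~Chewi, J.~de Dios Pont, J.~Li, C.~Lu, and S.~Narayanan. Query lower bounds for log-concave sampling. In {\em IEEE Symposium on Foundations of Computer Science}, 2023.

\bibitem{ZhouWang2025}
H.~Zhou, B.~Wang, and M.~Sugiyama. The adaptive complexity of parallelized log-concave sampling. In {\em International Conference on Learning Representations}, 2025.

\bibitem{Nesterov2004}
Yu.~Nesterov. {\em Introductory Lectures on Convex Optimization}. Kluwer, 2004.

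\bibitem{Kogge1973}
P.~M. Kogge and H.~S. Stone. A parallel algorithm for the efficient solution of a general class of recurrence equations. {\em IEEE Trans. Computers}, C-22, 1973.

\bibitem{Lelarasmee1982}
E.~Lelarasmee, A.~E. Ruehli, and A.~L. Sangiovanni-Vincentelli. The waveform relaxation method for time-domain analysis of large scale integrated circuits. {\em IEEE Trans. Computer-Aided Design}, 1, 1982.

\bibitem{Lubich1992}
Ch.~Lubich. Chebyshev acceleration of Picard--Lindel\"of iteration. {\em BIT}, 32, 1992.

\bibitem{Reichelt1995}
M.~W. Reichelt, J.~K. White, and J.~Allen. Optimal convolution SOR acceleration of waveform relaxation with application to parallel simulation of semiconductor devices. {\em SIAM J. Sci. Comput.}, 16, 1995.

\bibitem{Chambolle2011}
A.~Chambolle and T.~Pock. A first-order primal-dual algorithm for convex problems with applications to imaging. {\em J. Math. Imaging Vis.}, 40:120--145, 2011.

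\bibitem{Bot2015}
R.~I. Bo\c{t}, E.~R. Csetnek, A.~Heinrich, and C.~Hendrich. On the convergence rate improvement of a primal-dual splitting algorithm for solving monotone inclusion problems. {\em Math. Program.}, 150, 2015.

\bibitem{Lan2018}
G.~Lan and Y.~Zhou. An optimal randomized incremental gradient method. {\em Math. Program.}, 171, 2018.

\bibitem{ChenLan2017}
Y.~Chen, G.~Lan, and Y.~Ouyang. Accelerated schemes for a class of variational inequalities. {\em Math. Program.}, 165, 2017.

\bibitem{Vempala2019}
S.~S. Vempala and A.~Wibisono. Rapid convergence of the unadjusted Langevin algorithm: isoperimetry suffices. In {\em Advances in Neural Information Processing Systems}, 2019.

\bibitem{Xin2026}
Y.~Xin and Z.~Zhang. Near-linear accuracy bounds for Moreau--Yosida unadjusted Langevin sampling. arXiv:2609.40193, 2026.

\bibitem{Terminal2026}
High-accuracy sampling by smoothing and terminal rejection. Preprint, arXiv:2612.42296.

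\bibitem{Nemirovski1994}
A.~Nemirovski. On parallel complexity of nonsmooth convex optimization. {\em J. Complexity}, 10, 1994.

\bibitem{Woodworth2016}
B.~Woodworth and N.~Srebro. Tight complexity bounds for optimizing composite objectives. In {\em Advances in Neural Information Processing Systems}, 2016.

\bibitem{Diakonikolas2020}
J.~Diakonikolas and C.~Guzm\'an. Lower bounds for parallel and randomized convex optimization. {\em J. Mach. Learn. Res.}, 21, 2020.

\bibitem{Ball1997}
K.~Ball. An elementary introduction to modern convex geometry. In {\em Flavors of Geometry}. Cambridge University Press, 1997.

\end{thebibliography}

\end{document}
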